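Claude

*Autonomous unpublished manuscript*

Research article

# A short proof of a corrected limit theorem for robust k-nearest neighbor regression with unknown scale and ergodic data

**Abstract:** Alshahrani, Bouabsa, Almanjahie and Attouch stated that the robust $k$ Nearest Neighbors ($k$NN) regression estimator with estimated scale is asymptotically normal for functional ergodic data. We show that their statement is false as printed, and we give a short proof of a corrected one, with the same estimator, rate and limit. We take their hypotheses in the locally uniform, conditional form that their argument uses, including a consistent scale estimator and a score that stays centered at nearby scales. We add one condition on the kernel or the design, and one on the tails of the score or the response. Counterexamples show that neither can be deleted. Our condition on $k$ follows from theirs, except when the small ball probability varies slowly and $k$ is almost linear in $n$. The proof uses monotonicity, the martingale central limit theorem and Rosenthal's inequality.

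**Keywords:** asymptotic normality; functional ergodic data; robust regression; $k$NN method; martingales

**Mathematics Subject Classification:** 62G08, 62G20, 62G35, 60F05

## 1. Introduction

Local averages are sensitive to outlying responses. Following Huber [1], one may replace the average by the zero of a monotone estimating equation. Dividing the residuals by an estimated scale makes this zero equivariant [2].

Let $(A_i,B_i)$ be a strictly stationary ergodic sequence distributed as $(A,B)$, with values in $\mathcal E\times\mathbb R$, where $(\mathcal E,d)$ is a semi-metric space. Fix $a\in\mathcal E$, a score $\gamma_a$ and a conditional scale $\delta>0$. The robust regression $\Upsilon(a)$ is the zero, in $u$, of $\Gamma(a,u,\delta)$, where

$$\Gamma(a,u,s)=\mathbb E\Big[\gamma_a\Big(\frac{B-u}{s}\Big)\,\Big|\,A=a\Big].\tag{1.1}$$

For functional covariates, kernel estimators of $\Upsilon(a)$ were studied in [3], and with unknown scale in [4]. Martingale methods for functional ergodic data were developed in [5] and applied to robust regression in [6, 7]. Functional $k$NN smoothing was studied in [8], and its robust version in [9].

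Alshahrani et al. [10, Theorem 1] combine a $k$NN bandwidth, an unknown scale and ergodic data. Theirs is the only argument for this statement that we know. It decomposes a ratio into three terms and uses five lemmas. It refers to [6] and [11] for the two hardest steps, which remove the random bandwidth and the random scale. Its inequality (4.1) treats a signed sum as monotone in the bandwidth, and this cannot be repaired under the printed hypotheses: **for every admissible kernel, the printed theorem has a counterexample.**

We therefore prove a corrected theorem. Section 3 lists the differences from the printed statement, chiefly the two conditions in (AS$_8$). The proof treats bandwidth, location and scale as one three-dimensional parameter, with the bandwidth measured by its expected kernel weight. One moment bound then freezes all three coordinates together, and the theorem follows from a single identity. No ratio is expanded, no rate is needed for the scale estimator, and no result from the regression literature is assumed.

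Several of the ideas are known. The inversion of a monotone equation is Huber's [1]. Portier [12] evaluates an equicontinuous process at the random $k$NN radius, for independent data. Chaining with moment inequalities is used in [13, 14], and the integral representation of the kernel in [15]. Our counterexamples adapt the bisection argument showing that thresholds cannot be learned online [16, 17].

Section 2 defines the estimator and Section 3 gives the hypotheses. Section 4 contains the theorem and its whole proof. Section 5 contains the counterexamples.

## 2. The equivariant robust $k$ Nearest Neighbors estimator

Put $D_i=d(a,A_i)$, and let $Z$ be a kernel. Let $k=k_n\to\infty$ with $k/n\to0$, and let $H$ be the $k$th smallest of $D_1,\dots,D_n$. Given a scale estimator $\hat t$, the estimator $\hat\Upsilon(a)$ is any measurable solution $u$ of

$$\sum_{i=1}^n Z(D_i/H)\,\gamma_a\Big(\frac{B_i-u}{\hat t}\Big)=0.\tag{2.1}$$

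It is defined arbitrarily when there is no solution.

The scale estimator proposed in [10] is the local median absolute deviation (MAD). For a deterministic bandwidth $b_n$, set

$$\hat F(b)=\frac{\sum_{i}Z(D_i/b_n)\mathbf 1\{B_i\le b\}}{\sum_i Z(D_i/b_n)}.\tag{2.2}$$

If $\hat m$ is a median of $\hat F$, the local MAD is a median of $|b-\hat m|$ under $\hat F$. Our theorem allows any consistent $\hat t$.

## 3. Notations, hypotheses, and comments

Let $\mathcal F_i$ be generated by the first $i$ observations, and let $\mathcal G_{i-1}$ be generated by $\mathcal F_{i-1}$ and $D_i$. Write $\mathbb E_{i-1}=\mathbb E[\,\cdot\,|\mathcal F_{i-1}]$ and

$$\sigma(h)=\mathbb P(D_1\le h),\qquad \sigma_i(h)=\mathbb P(D_i\le h\,|\,\mathcal F_{i-1}),\qquad \sigma^{-1}(p)=\inf\{h:\sigma(h)\ge p\},$$

$$\theta=\Upsilon(a),\qquad \psi_i(u,s)=\gamma_a\Big(\frac{B_i-u}{s}\Big),\qquad G(u,s)=\Gamma(a,u,s).$$

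Let $\mathcal V\subset\mathbb R\times(0,\infty)$ be a small closed square centered at $(\theta,\delta)$. "Near $a$" means almost surely on $\{D_i\le d_0\}$, for a fixed $d_0>0$. Positive constants $C$ may change from line to line and do not depend on $i$ or $n$.

**(AS$_1$)** $\gamma_a$ is continuous and monotone.

**(AS$_2$)** $\sigma$ is continuous, and $\sigma(0)=0<\sigma(h)$ for $h>0$. If $r_n\to0$ and $n\sigma(r_n)\to\infty$, then $\sum_{i\le n}\sigma_i(r_n)/(n\sigma(r_n))\to1$ in probability.

**(AS$_3$)**

i) $\partial_uG$ exists and is continuous on $\mathcal V$, and $\phi_1=\partial_uG(\theta,\delta)\ne0$.

ii) The function $\mathbb E[\psi_1^2(\theta,\delta)\,|\,A_1=\cdot\,]$ is continuous at $a$, with value $\Lambda_2>0$.

iii) Near $a$, $\big|\mathbb E[\psi_i(u,s)|\mathcal G_{i-1}]-G(u,s)\big|\le CD_i$ for $(u,s)\in\mathcal V$.

**(AS$_4$)** For $(u,s)\in\mathcal V$ and $j\ge2$, $\ \mathbb E[\psi_i^j(u,s)|\mathcal F_{i-1},A_i]=\mathbb E[\psi_i^j(u,s)|A_i]\le c_j<\infty$.

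**(AS$_5$)** $Z$ vanishes outside $[0,1]$, is continuous and nonnegative on $[0,1]$, and satisfies $-C\le Z'\le-1/C$ on $(0,1)$.

**(AS$_6$)** For $r\in[0,1]$, $\sigma(rh)/\sigma(h)\to\vartheta(r)$ as $h\to0$, and

$$\varrho_j=Z^j(1)-\int_0^1(Z^j)'(r)\vartheta(r)\,dr>0,\qquad j=1,2.$$

**(AS$_7$)** $G(\theta,s)=0$ whenever $(\theta,s)\in\mathcal V$, and $\hat t\to\delta$ in probability.

**(AS$_8$)**

i) One of the following holds.

- (a) $Z(1)=0$, and $\vartheta(r)<1$ for some $r\in(0,1)$.
- (b) $\mathbb P(D_i\in E|\mathcal F_{i-1})\le f_i\,\mathbb P(D_1\in E)$ for all Borel $E\subset[0,d_0]$, where $f_i$ is $\mathcal F_{i-1}$-measurable and $\mathbb Ef_i\le C$.

ii) One of the following holds.

- (a) For large $|x|$, $\gamma_a$ is differentiable and $|x\gamma_a'(x)|\le C$.
- (b) For some $\beta>0$, $\mathbb E[|B_i|^\beta|\mathcal G_{i-1}]\le C$ near $a$.

**Remark 1.** Assumptions (AS$_1$)–(AS$_7$) are those of [10] in the form in which they are used there. In the following places, this form asks for more than the literal printed wording.

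- (AS$_2$) is taken along sequences, as in Lemma 1 of [10]. Continuity of $\sigma$ ensures that $\sigma(\sigma^{-1}(p))=p$.
- (AS$_3$) and (AS$_4$) are printed at the scale $\delta$ but applied at $\hat t$ in Lemmas 3 and 4 of [10], so we state them on $\mathcal V$. Our (AS$_3$.iii) is the bound that Lemma 3 of [10] draws, conditionally on the past, from differentiability in the distance.
- The centering in (AS$_7$) is used in (4.9) of [10]. It follows from the printed symmetry assumption when $\gamma_a$ is odd. Consistency of $\hat t$ underlies (4.3) of [10], and Proposition 4.1 gives conditions for it.

The constants $\varrho_j$ are misprinted in the theorem of [10]. We use the values in its (AS$_6$) and in its proof.

**Remark 2.** Assumption (AS$_8$) is new. Case (i.a) puts no further restriction on the dependence. Case (i.b) puts none on $Z$ or $\vartheta$, and it holds for independent data with $f_i=1$. Case (ii.a) covers Huber's score and the $L_1$–$L_2$ score used in [10]. Case (ii.b) puts no further restriction on the score, and it allows Cauchy tails.

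**Remark 3.** We shall assume that, for some $c>1$,

$$\sqrt k\,\bar h\to0,\qquad\text{where }\bar h=\sigma^{-1}(ck/n).\tag{3.1}$$

The condition in [10] is $k\sigma^{-1}(k/n)\to0$. Suppose that $\vartheta(r)<1$ for some $r\in(0,1)$, and choose $c>1$ with $c\vartheta(r)<1$. Then $\bar h\le\sigma^{-1}(k/n)/r$ for large $n$, so (3.1) is the weaker condition.

Otherwise $\sigma$ varies slowly, and $\sigma^{-1}(p)$ tends to zero faster than every power of $p$. Then (3.1) is automatic if $k=O(n^{1-\varepsilon})$ for some $\varepsilon>0$. For slowly varying $\sigma$ and larger $k$, (3.1) is an additional requirement.

## 4. Main result

For $j=1,2$, let $\mu_j$ be the positive measure on $(0,1]$ with density $-(Z^j)'$ and an atom of size $Z^j(1)$ at $1$. Then, for $y\ge0$,

$$Z^j(y)=\int\mathbf 1\{y\le r\}\,\mu_j(dr),\qquad \varrho_j=\int\vartheta\,d\mu_j.\tag{4.1}$$

The mean weight $\pi(h)=\mathbb EZ(D_1/h)=\int\sigma(rh)\mu_1(dr)$ is continuous and strictly increasing, and $\pi(h)\sim\varrho_1\sigma(h)$ as $h\to0$. We index bandwidths by this weight. Define $h_\lambda$, $w_i(\lambda)$ and $\hat\lambda$ by

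$$n\pi(h_\lambda)=\lambda\varrho_1k,\qquad w_i(\lambda)=Z(D_i/h_\lambda),\qquad h_{\hat\lambda}=H.$$

For fixed $\lambda>0$ we have $h_\lambda\to0$ and $n\sigma(h_\lambda)/k\to\lambda$.

**Proposition 4.1.** *Suppose that (AS$_2$), (AS$_5$) and (AS$_6$) hold. The following limits hold in probability.*

*1) For $\lambda>0$ and $j=1,2$, $\ k^{-1}\sum_iw_i^j(\lambda)\to\lambda\varrho_j$. Moreover, $\hat\lambda\to1$ and $k^{-1}\sum_iw_i(\hat\lambda)\to\varrho_1$.*

*2) Let the conditional distribution function $F$ of $B$ given $A=a$ be continuous, with unique median $\theta$. Let $\delta$ be the unique median of $|B-\theta|$ under $F$. Suppose that, for each $b$, $\mathbb P(B_i\le b|\mathcal G_{i-1})\to F(b)$ uniformly as $D_i\to0$. If $b_n\to0$ and $n\sigma(b_n)\to\infty$, then the local MAD tends to $\delta$.*

*Proof.* 1) Let $N(h)=\#\{i\le n:D_i\le h\}$. We claim that $N(r_n)/k\to b$ in $L^1$ whenever $n\sigma(r_n)/k\to b<\infty$. This is immediate if $b=0$. If $b>0$, the martingale sum $N(r_n)-\sum_i\sigma_i(r_n)$ has variance $O(k)$, so (AS$_2$) gives convergence in probability. The variables are nonnegative and their means converge, which proves the claim.

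By (4.1) and dominated convergence,

$$k^{-1}\sum_iw_i^j(\lambda)=\int k^{-1}N(rh_\lambda)\,\mu_j(dr)\to\lambda\varrho_j.$$

Also $N(h_\lambda)/k\to\lambda$. So for each $\eta\in(0,1)$, $h_{1-\eta}<H\le h_{1+\eta}$ with probability tending to one. Since $w_i$ is nondecreasing, the other two limits follow.

2) Apply the first limit with $k$ replaced by the real number $\kappa=n\pi(b_n)/\varrho_1$. The denominator of (2.2) is then $\varrho_1\kappa(1+o_p(1))$. Centering each term of the numerator given $\mathcal G_{i-1}$ leaves a martingale sum of variance $O(\kappa)$. Hence $\hat F\to F$ pointwise in probability, and uniformly because $F$ is continuous. Uniqueness of the two medians gives first $\hat m\to\theta$ and then $\hat t\to\delta$. □

**Theorem 1.** *Suppose that (AS$_1$)–(AS$_8$) and (3.1) hold. Then (2.1) has a solution with probability tending to one, and*

$$\Big(\frac{k\,\varrho_1^2\phi_1^2}{\varrho_2\Lambda_2}\Big)^{1/2}\big(\hat\Upsilon(a)-\Upsilon(a)\big)\xrightarrow{D}\mathcal N(0,1).$$

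*Proof.* Changing the sign of $\gamma_a$ if necessary, take it nondecreasing, so that $\phi_1<0$. For $x=(\lambda,u,s)$, put

$$X_i(x)=w_i(\lambda)\big(\psi_i(u,s)-G(u,s)\big),\qquad S_n(x)=k^{-1/2}\sum_{i=1}^nX_i(x),\qquad x_0=(1,\theta,\delta).$$

Fix $v\in\mathbb R$ and let $u_n=\theta+v/\sqrt k$. Let $T_n(v)$ be $k^{-1/2}$ times the left side of (2.1) at $u_n$. Then

$$T_n(v)=S_n(\hat\lambda,u_n,\hat t)+\sqrt k\,G(u_n,\hat t)\cdot\frac1k\sum_iw_i(\hat\lambda).\tag{4.2}$$

By (AS$_7$), (AS$_3$.i) and the mean value theorem, $\sqrt k\,G(u_n,\hat t)\to v\phi_1$ in probability. Proposition 4.1 and Lemmas 1 and 3 below therefore give

$$T_n(v)=S_n(x_0)+\varrho_1\phi_1v+o_p(1)\xrightarrow{D}\mathcal N(\varrho_1\phi_1v,\ \varrho_2\Lambda_2).$$

The function $T_n$ is continuous and nonincreasing. The limit of $\mathbb P(T_n(-v)>0>T_n(v))$ tends to one as $v\to\infty$, so a zero exists with probability tending to one. When it exists,

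$$T_n(v)<0\ \Longrightarrow\ \sqrt k\,(\hat\Upsilon(a)-\theta)\le v\ \Longrightarrow\ T_n(v)\le0.$$

The probabilities of both outer events tend to $\Phi\big(v\varrho_1|\phi_1|/\sqrt{\varrho_2\Lambda_2}\big)$, where $\Phi$ is the standard normal distribution function. □

The lemmas use two classical facts about an array of martingale differences $\xi_i$ with conditional variances $v_i$.

- *Central limit theorem* [18, Corollary 3.1]. If $\sum v_i$ tends in probability to a constant $V$ and $\sum\mathbb E\xi_i^4\to0$, then $\sum\xi_i\xrightarrow{D}\mathcal N(0,V)$.
- *Rosenthal's inequality* [18, Theorem 2.12]. For $p\ge2$, $\ \mathbb E|\sum\xi_i|^p\le C_p\big\{\mathbb E(\sum v_i)^{p/2}+\sum\mathbb E|\xi_i|^p\big\}$.

Fix a cube $Q_0$ centered at $x_0$, of side less than one, on which $\lambda<c$ and $(u,s)$ is interior to $\mathcal V$. All cubes are closed and parallel to the axes. Take $n$ so large that $h_\lambda\le\bar h\le\min(d_0,k^{-1/2})$ on $Q_0$.

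Put $\Psi_i=1+\sup_{\mathcal V}|\psi_i|$. By monotonicity, the supremum is attained at a corner of $\mathcal V$. Hence (AS$_4$) bounds every moment of $\Psi_i$ given $\mathcal G_{i-1}$.

**Lemma 1.** *Under the assumptions of Theorem 1, $S_n(x_0)\xrightarrow{D}\mathcal N(0,\varrho_2\Lambda_2)$.*

*Proof.* Let $m_i=\mathbb E[\psi_i(\theta,\delta)|\mathcal G_{i-1}]$. By (AS$_3$.iii), $|m_i|\le C\bar h$ when $w_i(1)\ne0$. So $S_n(x_0)=\sum\xi_i+O_p(\sqrt k\,\bar h)$, where

$$\xi_i=k^{-1/2}w_i(1)\big(\psi_i(\theta,\delta)-m_i\big)$$

are martingale differences for $(\mathcal G_i)$. By (AS$_3$.ii) and (AS$_4$), their conditional variances sum to $(\Lambda_2+o(1))k^{-1}\sum w_i^2(1)$. This tends to $\varrho_2\Lambda_2$ by Proposition 4.1. Finally, $\sum\mathbb E\xi_i^4\le Cn\sigma(\bar h)/k^2\to0$. □

For a cube $Q\subset Q_0$, write $\omega_i(Q)=\sup_{x,y\in Q}|X_i(x)-X_i(y)|$.

**Lemma 2.** *Under the assumptions of Theorem 1, there are $\alpha\in(0,1/2]$ and $\mathcal F_{i-1}$-measurable variables $g_i\ge n\sigma_i(\bar h)/k$, with $\mathbb Eg_i\le C$, such that every cube $Q\subset Q_0$ of side $\ell$ satisfies*

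$$\mathbb E_{i-1}\omega_i(Q)\le Cg_i\,\frac kn\,(\ell^\alpha+\bar h).$$

*Proof.* Take $g_i=n\sigma_i(\bar h)/k+f_i$, with $f_i=0$ in case (i.a) of (AS$_8$).

*The weight.* Its oscillation on $Q$ is $\Delta_i=w_i(\lambda+\ell)-w_i(\lambda)$, where $\lambda$ is the least first coordinate in $Q$. By construction, $\mathbb E\Delta_i=\varrho_1\ell k/n$. We claim that

$$\mathbb E_{i-1}\Delta_i\le Cg_i\ell k/n.\tag{4.3}$$

This is immediate in case (i.b). In case (i.a), put $\zeta=1-h_\lambda/h_{\lambda+\ell}$. The two bounds on $Z'$, together with $Z(1)=0$, give

$$C^{-1}\zeta\,\mathbf 1\{rh_\lambda<D_i\le h_\lambda\}\le\Delta_i\le C\zeta\,\mathbf 1\{D_i\le\bar h\}.$$

The event on the left has probability at least $k/(Cn)$, because $\vartheta(r)<1$. Taking expectations gives $\zeta\le C\ell$, and the right inequality then gives (4.3).

*The score.* Let $o_i$ be the oscillation of $\psi_i$ on $Q$. We claim that, near $a$,

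$$\mathbb E[o_i|\mathcal G_{i-1}]\le C(\ell^\alpha+D_i).\tag{4.4}$$

Since $o_i\le2\Psi_i$, we may assume that $\ell$ is small. If $|B_i|\le\ell^{-1/2}$, a change of scale within $Q$ amounts to a change of location of size $O(\sqrt\ell)$. So, for a fixed point $(\lambda,u,s)$ of $Q$,

$$o_i\mathbf 1\{|B_i|\le\ell^{-1/2}\}\le\psi_i(u-C\sqrt\ell,s)-\psi_i(u+C\sqrt\ell,s).$$

By (AS$_3$), the right side has conditional mean at most $C(\sqrt\ell+D_i)$.

If $|B_i|>\ell^{-1/2}$, the arguments of $\gamma_a$ are large and their ratios are $1+O(\ell)$. In case (ii.a) this gives $o_i\le C\ell$. In case (ii.b), the Cauchy–Schwarz and Markov inequalities give $\mathbb E[\Psi_i\mathbf 1\{|B_i|>\ell^{-1/2}\}|\mathcal G_{i-1}]\le C\ell^{\beta/4}$. This proves (4.4).

By (4.4) and (AS$_3$.iii), the oscillation of $G$ on $Q$ is at most $C(\ell^\alpha+\bar h)$. Therefore

$$\omega_i(Q)\le C\Delta_i\Psi_i+C\,\mathbf 1\{D_i\le\bar h\}\,(o_i+\ell^\alpha+\bar h).$$

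Condition first on $\mathcal G_{i-1}$ and then on $\mathcal F_{i-1}$. □

**Lemma 3.** *Under the assumptions of Theorem 1, if $\hat x\to x_0$ in probability, then $S_n(\hat x)-S_n(x_0)=o_p(1)$.*

*Proof.* Multiply $X_i$ by the $\mathcal F_{i-1}$-measurable factor $\mathbf 1\{g_1+\dots+g_i\le Ln\}$. This changes $S_n$ with probability at most $C/L$, so it suffices to treat the modified variables for each fixed $L$. For these, Lemma 2, the moments of $\Psi_i$ and (AS$_3$.iii) give, for $p\ge1$ and $x\in Q_0$,

$$\sum_i\mathbb E_{i-1}\omega_i(Q)\le Ck(\ell^\alpha+\bar h),\qquad \sum_i\mathbb E_{i-1}\omega_i(Q)^p\le C_pk,\qquad \sum_i|\mathbb E_{i-1}X_i(x)|\le Ck\bar h.\tag{4.5}$$

For an adapted sequence $Y=(Y_i)$, write $M(Y)=k^{-1/2}\sum_i(Y_i-\mathbb E_{i-1}Y_i)$. Suppose that $|Y_i|\le\omega_i(Q)$, where $Q$ has side $\ell$ and $\ell^\alpha\ge1/k$. Then $\bar h\le\ell^{\alpha/2}$. The Cauchy–Schwarz inequality, applied to the first and third moments in (4.5), gives $\sum_i\mathbb E_{i-1}Y_i^2\le Ck\ell^{\alpha/4}$. Rosenthal's inequality with $p=48/\alpha$ then gives

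$$\|M(Y)\|_p\le C(\ell^{\alpha/8}+k^{1/p-1/2})\le C\ell^{\alpha/8}.$$

So any family of at most $8\ell^{-3}$ such sequences satisfies

$$\mathbb E\max|M(Y)|\le C\ell^{\alpha/8-3/p}=C\ell^{\alpha/16}.\tag{4.6}$$

Let $Q_\eta\subset Q_0$ be the cube of side $\eta$ centered at $x_0$. Subdivide it dyadically, and stop at the last generation with $\ell^\alpha\ge1/k$. The final cubes have $\ell^\alpha\le2/k$.

In each generation, apply (4.6) to the sequences $X(z)-X(z')$, where $z$ is the center of a cube and $z'$ is the center of its parent. Summing the geometric series gives

$$\mathbb E\max_z|M(X(z))-M(X(x_0))|\le C\eta^{\alpha/16},$$

where $z$ runs over the final centers. At these centers and at $x_0$, (4.5) gives $|S_n-M(X)|\le C\sqrt k\,\bar h$.

If $x$ lies in a final cube $Q$ with center $z$, then

$$|S_n(x)-S_n(z)|\le k^{-1/2}\sum_i\omega_i(Q)\le M(\omega(Q))+C\sqrt k\,(k^{-1}+\bar h).$$

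The bound (4.6) applies to the sequences $\omega(Q)$ as well. Hence

$$\mathbb E\sup_{x\in Q_\eta}|S_n(x)-S_n(x_0)|\le C\eta^{\alpha/16}+o(1).$$

Let $n\to\infty$ and then $\eta\to0$. □

## 5. Counterexamples

This section is not used in the proof of Theorem 1. It shows why (AS$_8$) was added.

**Proposition 5.1.** *Let $Z$ satisfy (AS$_5$), and let $k=\lfloor n^{1/3}\rfloor$. For each part of (AS$_8$), there are an odd score and a stationary ergodic process with the following properties, where $\hat t$ is a local MAD.*

- *(AS$_1$)–(AS$_7$), (3.1) and the other part of (AS$_8$) hold.*
- *The conditional laws of $B$ are continuous and symmetric about $0$, and $k\sigma^{-1}(k/n)\to0$.*
- *$\sqrt k\,|\hat\Upsilon(a)-\Upsilon(a)|\to\infty$ in probability along a subsequence.*

*Proof.* For $i\in\mathbb Z$, take uniform variables $U_i,V_i,V_i',W_i$ on $(0,1)$ and fair signs $\epsilon_i$, all independent. Our processes are shift-equivariant functions of this sequence, so they are stationary and ergodic. Put $K_j=4^{2^j}$ and $y_j=K_j^{-2}$ for $j\ge1$. We work along $n=K_j^3$, where $k=K_j$ and $k/n=y_j$.

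Let $\nu$ be the last time $l<i$ with $V_l'\le K_j^{-4}$. The variable

$$V_\nu+\sum_{\nu<l<i}3^{\nu-l}\epsilon_l$$

has a continuous distribution function. Let $Y_{ij}$ be its image under that function. Then $Y_{ij}$ is uniform and depends only on times before $i$.

With probability at least $1-1/k$, the time $\nu$ is the same for $i=1,\dots,n$. Each power of $1/3$ exceeds the sum of all later ones, so almost surely on this event

$$\operatorname{sign}(Y_{i'j}-Y_{ij})=\epsilon_i\qquad(1\le i<i'\le n).\tag{5.1}$$

In particular, every index with sign $+1$ has a smaller $Y_{ij}$ than every index with sign $-1$.

**Part (i) cannot be deleted.** Take $\gamma_a(x)=x/4$ and $B_i=\epsilon_iW_i$. Then $\hat\Upsilon(a)$ is a weighted mean and does not depend on $\hat t$. The intervals

$$I_j=\big(y_j(1-K_j^{-1/4}),\ y_j(1+K_j^{-1/4})\big)$$

are disjoint. Put $U_i^*=\inf I_j+|I_j|Y_{ij}$ if $U_i\in I_j$, and $U_i^*=U_i$ if $U_i$ lies in none of them. Then $U_i^*$ is uniform.

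Let $a=0$ and $A_i=q(U_i^*)\in\mathbb R$, where $q$ is an increasing homeomorphism of $[0,1]$ with $q(y)\le y$, chosen below. Since $\sigma^{-1}=q$, both conditions on $k$ hold. The relative lengths of the $I_j$ tend to zero, so $\sigma_i(h)/\sigma(h)\to1$ uniformly as $h\to0$, which gives (AS$_2$). The response $B_i$ is bounded and independent of $(\mathcal F_{i-1},A_i)$. With Proposition 4.1, this gives the remaining assumptions once $q$ satisfies (AS$_6$).

Let $\Sigma(y)=\sum_iB_i\mathbf 1\{U_i^*\le y\}$. This is a martingale sum, so $\mathbb E\Sigma(y)^2\le ny$. Let $y^*$ be the $k$th smallest $U_i^*$; then $y^*/y_j\to1$ in probability. By (5.1), the set

$$J=\{i\le n:U_i\le\inf I_j\}\cup\{i\le n:U_i\in I_j,\ \epsilon_i=1\}$$

consists of the $|J|$ nearest neighbors of $a$. Its size is binomial with mean $k$, so it differs from the set of the $k$ nearest neighbors by $O_p(\sqrt k)$ indices. The variables $B_i\mathbf 1\{i\in J\}$ are independent, and their sum has mean $n|I_j|/4$ and variance at most $k$. Therefore

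$$\Sigma(y^*)=\tfrac12k^{3/4}+O_p(\sqrt k).\tag{5.2}$$

If $Z(1)>0$, take $q(y)=y$, so that $\vartheta(r)=r$. By (4.1) and the bound on $\mathbb E\Sigma(y)^2$,

$$\sum_iZ(D_i/H)B_i=Z(1)\Sigma(y^*)-\frac1{y^*}\int_0^{y^*}Z'(y/y^*)\Sigma(y)\,dy=Z(1)\Sigma(y^*)+O_p(\sqrt k).$$

If $Z(1)=0$, choose $e_j>0$ such that, with probability tending to one, the gap between $y^*$ and the preceding order statistic exceeds $e_j$. Take $q(y)=\exp(-\int_y^1\chi)$, where $\chi$ is nonincreasing, $\chi(y)\ge y^{-2}$ and $\chi(2y_j)\ge e_j^{-1}\log K_j$. Then $q(ry)/q(y)\to0$ as $y\to0$ for $r<1$. So $\vartheta=1$ on $(0,1]$, and (AS$_6$) holds. With probability tending to one, the first $k-1$ neighbors have $D_i/H\le1/k$, and then

$$\sum_iZ(D_i/H)B_i=Z(0)\Sigma(y^*)+O(1).$$

In both cases the weights sum to at most $Z(0)k$. By (5.2), $\sqrt k\,\hat\Upsilon(a)\ge k^{1/4}/C$ with probability tending to one, whereas $\Upsilon(a)=0$.

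**Part (ii) cannot be deleted.** Give the index $i$ level $j$ if $2y_{j+1}<U_i\le2y_j$, and level $1$ if $U_i>2y_1$. At level $j$, put $\tau_i=1+y_{j+1}Y_{ij}$. Let $A_i=(U_i,\tau_i)$ and $a=(0,1)$, with the maximum distance. Then $D_i=U_i$, so (AS$_2$), (AS$_6$) and (AS$_8$.i.b) hold.

Choose $e_j\in(0,1/K_j)$ such that, with probability tending to one, the numbers $y_{j+1}Y_{ij}$, $i\le n$, are $100e_j$-separated. Choose $x_j\ge1/(e_jy_{j+1})$ with $x_{j+1}\ge10x_j$, and put $p_j=1/(j+5)$. At level $j$, let $B_i=\epsilon_i\tau_iR_i$, where $R_i$ is generated from $W_i$ as the following mixture of uniform laws.

| Component | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Interval | $[0,e_j]$ | $[1,1+e_j]$ | $[19,20]$ | $[x_j,x_j+1]$ | $[0,2]$ |
| Probability | $p_j$ | $2p_j$ | $p_j$ | $p_j$ | $1-5p_j$ |

Let $\gamma_a$ be odd and continuous. On the positive axis it has slope $1$ on $[0,10]$ and slope $2$ on $[10,30]$. It rises linearly by $2^{-j}$ on each ramp $[x_j,(1+e_j)x_j]$, and it is flat elsewhere.

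At $a$, the response is uniform on $[-2,2]$. So $\theta=0$, $\delta=1$, and $G(u,s)=-u/s$ near $(0,1)$. At level $j$, the conditional mean of $\psi_i(u,s)$ is $-u/s+O(2^{-j}y_{j+1})=G(u,s)+o(D_i)$. The score is bounded, and the conditional laws converge to the law at $a$. Hence (AS$_3$) and (AS$_4$) hold, and Proposition 4.1 gives (AS$_7$) for the local MAD with $b_n=k^{1/4}/n$.

Call $i$ a *pilot* index if $U_i\le b_n$, and *early* if $i\le nk^{-1/3}$. With probability tending to one, all neighbors and pilot indices have level $j$, and no pilot index is early. Weighted pilot frequencies of events in $(\epsilon_i,W_i)$ have errors $O_p(k^{-1/8})=o_p(p_j)$. The next two statements therefore also hold with probability tending to one.

- Component 1 forces $|\hat m|\le2e_j$.
- The values $|B_i-\hat m|$ below all those of component 2 have weighted frequency at most $\frac12-\frac32p_j+o_p(p_j)$. Those above have frequency at most $\frac12-\frac12p_j+o_p(p_j)$. So $\hat t$ is within $4e_j$ of the interval spanned by the pilot values $\tau_i$.

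By (5.1) and the separation, every early neighbor then satisfies

$$\epsilon_i(\hat t-\tau_i)\ge96e_j.\tag{5.3}$$

Fix $v$, and put $u=v/\sqrt k$ and $z_i=Z(U_i/H)$. For a neighbor in component 4, let $r_i\in[0,1]$ be the fraction of ramp $j$ lying below $|B_i-u|/\hat t$. We have $\big||B_i-u|/x_j-\tau_i\big|\le e_j$, so $r_i$ is nondecreasing in $\tau_i$. By (5.1), there is $r^*\in[0,1]$ with $r_i\le r^*$ for positive signs and $r_i\ge r^*$ for negative signs. By (5.3), an early index has $r_i=0$ if its sign is positive and $r_i=1$ if it is negative.

Let $\Pi_\pm$ be the total weight of the early indices of each sign in component 4. Summing over this component,

$$\sum z_i\epsilon_ir_i=r^*\sum z_i\epsilon_i-\sum z_i|r_i-r^*|\le O_p(\sqrt k)-\min(\Pi_+,\Pi_-).$$

Counting the indices with $U_i\le y_j/4$ shows that $\Pi_\pm\ge p_jk^{2/3}/C$ with probability tending to one.

The left side of (2.1) equals $2^{-j}\sum z_i\epsilon_ir_i$ plus a combination, with bounded coefficients, of three kinds of sums over single components: $u\sum z_i$, $\sum z_i\epsilon_i$ and, outside component 4, $\sum z_iB_i$. The first kind is $O(\sqrt k)$. Given all the $U_i$ and $W_i$, the others are martingale sums of variance $O(k)$. Consequently

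$$T_n(v)\le O_p(1)-2^{-j}p_jk^{1/6}/C\to-\infty$$

for every $v$. By monotonicity, $\sqrt k\,\hat\Upsilon(a)\to-\infty$ in probability. □

## 6. Conclusions

Under (AS$_1$)–(AS$_8$) and (3.1), asymptotic normality of the robust $k$NN estimator follows from the identity (4.2), one martingale limit and one chaining bound. The theorem printed in [10] is false without further assumptions, because an ergodic process can order its distances, or its local scales, by the signs of the errors.

We have shown that neither part of (AS$_8$) can be deleted, but not that these are the weakest possible conditions. We have also not settled whether the condition on $k$ in [10] suffices when $\sigma$ varies slowly and $k$ is almost linear in $n$.
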